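\documentclass[a4paper,10pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\lang}[1]{\mathcal{L}(#1)}
\newcommand{\gJ}{\mathrel{\mathcal{J}}}
\newcommand{\gR}{\mathrel{\mathcal{R}}}
\newcommand{\gL}{\mathrel{\mathcal{L}}}
\newcommand{\leJ}{\le_{\mathcal{J}}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\begin{document}

\title{Congruence Relations for Star-Free $\omega$-Languages:\\ Counter-Free Automata and LTL Formulas\\ with One Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study nondeterministic B\"uchi automata whose language is star-free, that is, definable in linear temporal logic (LTL). From such an automaton with $n$ states over an alphabet $\Sigma$ we construct an equivalent \emph{counter-free} deterministic parity automaton with $2^{\bigO(n^6)}$ states. We also construct an equivalent future-only LTL formula of temporal depth $\bigO(n^6)$ and size $|\Sigma|\cdot 2^{\bigO(n^8)}$. The best earlier translation to LTL that we know of starts from a counter-free deterministic automaton and has doubly exponential depth and triply exponential size. Both constructions come from one parsing of words by the syntactic congruence, which has polynomially many levels although the congruence may have exponentially many classes. For the counter-free automaton an exponential blow-up is unavoidable, even for deterministic inputs. For the size of the formula we have no matching lower bound.
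\end{abstract}

\section{Introduction}\label{sec:intro}

Congruence relations are the oldest tool for reasoning about nondeterministic B\"uchi automata on words (NBWs)~\cite{Buchi}. The classical congruence of an NBW with $n$ states has at most $3^{n^2}$ classes~\cite{SVW,Thomas90}. Li, Tsay, Turrini, Vardi and Zhang~\cite{LTTVZ} replaced it by a family of right congruences with $2^{\bigO(n\log n)}$ classes. This is asymptotically optimal, and it matches the cost of determinization~\cite{Safra,Piterman}.

On finite words, the Myhill--Nerode congruence gives more than the least number of classes. It also preserves the algebraic structure of the language. In particular, a regular language is star-free exactly when its minimal automaton is counter-free~\cite{Schutz,MP}, and this automaton is the usual starting point for writing the language in temporal logic~\cite{MalerPnueli,Wilke}. On infinite words the two properties come apart. The optimal congruence of~\cite{LTTVZ} may count modulo two even when the language is trivial (Example~\ref{ex:counter}). Counter-free deterministic automata do exist for all star-free $\omega$-languages~\cite{Thomas81}, but we know of no singly exponential bound on their size.

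The way back from automata to LTL is still more expensive in the known constructions. Boker, Lehtinen and Sickert~\cite{BLS} translate a counter-free \emph{deterministic} $\omega$-automaton into a formula of doubly exponential temporal depth and triply exponential size. In the opposite direction, LTL is translated to NBWs with a single exponential.

In this work we show that one exponential suffices for both tasks. Instead of shrinking the classical congruence, we use the fact that it is shallow. Its index is exponential, but three other parameters are polynomial: the number of bits needed to name a class, the exponent at which powers stabilize, and the length of a chain of idempotents. We show that these three parameters bound the depth of a temporal description of the language.

\emph{Contribution.}
Let $\A$ be an NBW with $n$ states whose language is star-free. We assume nothing about its transition structure.
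First, we give a parsing that computes the congruence class of a word with $\bigO(n^6)$ nested lookups (Theorem~\ref{thm:program} and Lemma~\ref{lem:param}).
Second, we read the parsing towards the future and obtain an LTL formula for $\lang{\A}$ of depth $\bigO(n^6)$ and size $|\Sigma|\cdot2^{\bigO(n^8)}$ (Theorem~\ref{thm:ltl}).
Third, we read it towards the past and obtain a counter-free deterministic parity automaton with $2^{\bigO(n^6)}$ states (Theorem~\ref{thm:dpw}).
The same method covers deterministic Muller automata and automata on finite words. It also gives Krohn--Rhodes decompositions of polynomial length for counter-free automata, and it eliminates past operators from LTL at doubly exponential cost (Corollary~\ref{cor:more}).
Finally, we show that the number of states and the temporal depth are optimal up to the degree of the polynomials (Theorem~\ref{thm:lower}).

The proofs are given in Appendix~\ref{app:proofs}.

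\section{Preliminaries}\label{sec:prelim}

Let $\Sigma$ be a finite alphabet. Positions of a word $w$ are numbered from $0$, and $w[t]$ is the letter at position $t$.

\paragraph{Automata.}
An NBW $\A=(Q,I,\delta,F)$ accepts an infinite word if some run from $I$ visits $F$ infinitely often; $\lang{\A}$ is its language. We write NFW and DFW for nondeterministic and deterministic automata on finite words. A \emph{deterministic parity automaton} (DPW) is complete and has a natural number, the priority, on each transition. It accepts if the least priority seen infinitely often is even. A deterministic automaton is \emph{counter-free} if $\delta(q,u^j)=q$ with $j\ge1$ implies $\delta(q,u)=q$, for all states $q$ and words $u$.

A \emph{reset cascade} is a deterministic automaton whose states are tuples of registers. On each letter, register $i$ is either kept or overwritten. The choice and the new content depend only on the letter and on the current contents of registers $1,\dots,i-1$.

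\paragraph{LTL.}
Formulas are built from the letters of $\Sigma$, the Boolean connectives, next ($\X$) and until ($\U$), and are evaluated at position $0$. On finite words, $\X\psi$ is false at the last position. The \emph{size} of a formula is the number of nodes in its syntax tree, and its \emph{depth} is the nesting depth of $\X$ and $\U$.

\paragraph{Congruence Relations.}
A congruence $\sim$ on $\Sigma^+$ \emph{saturates} $L\subseteq\Sigma^\omega$ if, whenever $u_i\sim v_i$ for all $i$, we have $u_0u_1\cdots\in L$ iff $v_0v_1\cdots\in L$. The \emph{classical congruence} of $\A$ relates $u$ and $v$ if they connect the same pairs of states, and the same pairs by runs that visit $F$. It saturates $\lang{\A}$. Every $\omega$-regular language has a coarsest saturating congruence, its \emph{syntactic congruence}~\cite{Arnold}. Its classes form the \emph{syntactic semigroup} $S$. A finite semigroup is \emph{aperiodic} if there is a $k$ with $s^k=s^{k+1}$ for all its elements $s$.

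\begin{theorem}[\cite{Kamp,Thomas79,Perrin}, see~\cite{DG}]\label{thm:known}
An $\omega$-regular language is star-free iff it is first-order definable, iff it is definable in LTL, iff its syntactic semigroup is aperiodic. The same holds for regular languages of nonempty finite words~\cite{Schutz,MP}.
\end{theorem}

The \emph{value} of a finite nonempty word is its class in $S$. The value of an infinite word $\alpha$ is its class under the equivalence that relates $\alpha$ and $\beta$ if $u\alpha\in L\Leftrightarrow u\beta\in L$ for all $u\in\Sigma^*$. Let $T$ be the set of these classes; $L$ is a union of some of them. By saturation, the products $s\tau$ and $s_1s_2\cdots$ are well-defined elements of $T$ for $s,s_i\in S$ and $\tau\in T$, and factors may be regrouped freely. We write $s^\omega$ for $sss\cdots\in T$. By Ramsey's theorem every element of $T$ has the form $se^\omega$ with $s,e\in S$, so $|T|\le|S|^2$.

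\paragraph{Green's Relations.}
Let $S^1$ be $S$ with a new identity $1$. Write $s\leJ t$ if $s\in S^1tS^1$, and $s\gJ t$ if $s\leJ t\leJ s$. Write $s\gR t$ if $sS^1=tS^1$, and $s\gL t$ if $S^1s=S^1t$. A $\mathcal J$-class is \emph{regular} if it contains an idempotent. We use two standard facts on finite semigroups~\cite{PP}.
\begin{description}
\item[(G1)] If $st\gJ s$ then $st\gR s$, and if $st\gJ t$ then $st\gL t$.
\item[(G2)] If $s\gR t$ and $s\gL t$, then $s=t$, provided that both are idempotent or that the semigroup is aperiodic.
\end{description}

\section{Aperiodic Congruence Relations for NBWs}\label{sec:aperiodic}

We first explain why we return to the classical congruence and bound its parameters (Sect.~\ref{ssec:param}). We then describe long products that can be evaluated from their ends (Sect.~\ref{ssec:smooth}).

\subsection{Parameters of the Classical Congruence}\label{ssec:param}

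The optimal right congruence for prefixes in~\cite{LTTVZ} records the reachable states together with an order. States are compared by the lexicographically greatest sequence of acceptance bits along a run that reaches them. This order can introduce a counter.

\begin{example}\label{ex:counter}
Take the alphabet $\{a\}$, an initial state $g$, an accepting state $f$, and the transitions $g\to g$, $g\to f$ and $f\to g$. The language is $\{a^\omega\}$. Both states are reachable on $a^j$ for $j\ge1$, and the unique greatest run is $gfgf\cdots$. So the greater state is $f$ for odd $j$ and $g$ for even $j$.
\end{example}

The syntactic congruence of a star-free language has no such counters. We measure it as follows.

\begin{definition}[Parameters]\label{def:param}
For a finite aperiodic semigroup $S$, let $m=\max(2,|S|)$ and $b=\lceil\log_2(m+1)\rceil$. Let $k\ge1$ be least such that $s^k=s^{k+1}$ for all $s\in S$. Let $\ell$ be the largest number of classes in a chain of regular $\mathcal J$-classes.
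\end{definition}

\begin{lemma}\label{lem:param}
Let $S$ be an aperiodic quotient of a semigroup of Boolean $N\times N$ matrices. Then $b$, $k$ and $\ell$ are in $\bigO(N^2)$. This applies to the syntactic semigroup of a star-free language, with $N=2n$ if the language is given by an NBW with $n$ states, with $N=n$ for an NFW, and with $N=2n^2$ for a deterministic Muller automaton.

If $S$ is the transition semigroup of a counter-free DFW with $n\ge2$ states, then $b\in\bigO(n\log n)$ and $k,\ell\le n$.
\end{lemma}

The bound on $k$ comes from a theorem of Schwarz~\cite{Schwarz}, and the bound on $\ell$ from a theorem of Jecker~\cite{Jecker}. The matrices themselves need not form an aperiodic semigroup.

\subsection{Smooth Products}\label{ssec:smooth}

A pair $(x,y)\in S^2$ is \emph{smooth} if $x\gJ xy\gJ y$. A sequence is smooth if every two consecutive terms form a smooth pair. The following lemma is a standard consequence of Green's relations.

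\begin{lemma}\label{lem:smooth}
Let $S$ be aperiodic.
\begin{enumerate}
\item If $x_1,\dots,x_p$ is smooth, then its product is the unique element that is $\mathcal R$-equivalent to $x_1$ and $\mathcal L$-equivalent to $x_p$. We denote it by $x_1\diamond x_p$.
\item If $x_1,x_2,\dots$ is an infinite smooth sequence, then its product in $T$ depends only on $x_1$. We denote it by $\Omega(x_1)$.
\end{enumerate}
\end{lemma}

Thus a smooth stretch of any length can be evaluated by looking at its two ends. The rest of a word has to be multiplied out, a few factors at a time. The difficulty is to choose those factors without counting.

\section{Parsing with Aperiodic Congruence Relations}\label{sec:parsing}

In this section $S$ is aperiodic, and words are nonempty and either all infinite or all finite. For finite words we let $T$ be a disjoint copy of $S$, on which $S$ acts by multiplication, and we take the value of a suffix in $T$. In both cases, then, $T$ holds the values of suffixes.

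We describe the computation in a small language from which both formulas and automata can be read off.

\begin{definition}[Lookup Programs]\label{def:program}
A \emph{lookup program} is a finite list of \emph{tracks}. A track $f$ takes a value $f(t)$, from a fixed finite set, at every position $t$ of the input. The first track is a function of the letter $w[t]$. Every other track is obtained from earlier tracks $g,g'$ in one of two ways:
\begin{itemize}
\item a \emph{combination}: $f(t)=\gamma(g(t),g'(t))$ for a fixed function $\gamma$;
\item a \emph{lookup} of $g$ with \emph{selector} $g'$: $f(t)=g(t')$ for the least $t'>t$ with $g'(t')=1$, and $f(t)=\bot$ if there is no such $t'$.
\end{itemize}
The \emph{width} of the program is the largest number of values of a track.
\end{definition}

A function of a constant number of tracks can be computed by a constant number of combinations, at a polynomial cost in width.

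Our program cuts the word into blocks and then repeatedly drops cuts.

\begin{definition}[Cuts and Blocks]\label{def:cuts}
Let $C$ be a set of positions, called \emph{cuts}. For any position $t$, let $t^+$ be the least cut greater than $t$. If $t^+$ exists, let $v(t)\in S$ be the value of the factor from $t$ up to, but excluding, $t^+$. Otherwise let $v(t)\in T$ be the value of the suffix from $t$. When $t$ is a cut, this factor or suffix is the \emph{block} at $t$. The block is \emph{closed} if $t^+$ exists and \emph{open} otherwise. A program \emph{describes} $C$ if it has a track for $v$ and a track $c$ for the indicator of $C$.
\end{definition}

Cuts are dropped by three kinds of steps. Two of them merge stretches whose product is easy to evaluate. The third merges a few blocks at a time, and uses the values of the blocks to decide where to cut.

\begin{definition}[Steps]\label{def:steps}
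Each of the following steps selects a subset $C'$ of $C$.
\begin{itemize}
\item A \emph{smooth step} keeps a cut $t$ iff its block is closed, and either the next block is open or $(v(t),v(t^+))$ is not smooth.
\item An \emph{equality step} keeps a cut $t$ iff its block is closed, and either the next block is open or $v(t)\neq v(t^+)$.
\item A \emph{colouring step} is applied only directly after an equality step. The \emph{label} $\lambda(t)$ of $t\in C$ is the value that its block had before that equality step, written with $b$ bits. If $t^+$ exists, let $i$ be the first bit in which $\lambda(t)$ and $\lambda(t^+)$ differ. The \emph{colour} $\kappa(t)$ is the pair of $i$ and the $i$-th bit of $\lambda(t)$. Fix a linear order on the $2b$ colours. The step keeps $t$ iff the colours of $t,t^+,t^{++}$ exist and $\kappa(t)<\kappa(t^+)>\kappa(t^{++})$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:colour}
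In a colouring step, consecutive cuts have different labels, so the colours are well defined. No two consecutive cuts are both kept. Among any $4b$ consecutive closed blocks, at least one starts at a kept cut.
\end{lemma}

A colouring step therefore puts at least two old blocks into every closed block, but only $\bigO(b)$ of them. An equality step may merge any number of blocks, but their product is a power, and powers stabilize at exponent $k$. This is what makes the steps cheap.

\begin{lemma}\label{lem:cost}
A program that describes $C$ can be extended to one that describes $C'$ by adding $\bigO(1)$ tracks for a smooth step, $\bigO(k)$ tracks for an equality step, and $\bigO(b)$ tracks for a colouring step. The new tracks have $m^{\bigO(1)}$ values.
\end{lemma}

A \emph{phase} is one smooth step followed by $b+1$ rounds, each made of an equality step and a colouring step. For $s\in S$, let $d(s)$ be the largest number of classes in a chain of regular $\mathcal J$-classes that all lie above or contain $s$. Thus $0\le d(s)\le\ell$.

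\begin{lemma}[Progress Lemma]\label{lem:progress}
If $d(x)\ge j$ for the value $x$ of every closed block before a phase, then $d(z)\ge j+1$ for the value $z$ of every closed block after it.
\end{lemma}

The idea is that $b+1$ doublings make a block so long that two of its prefixes have the same value. The factor between them yields an idempotent above the block. That factor also contains a pair which is not smooth, so the idempotent lies strictly below one of the old blocks.

Start with every position as a cut. After $\ell+1$ phases no closed block is left, which gives our main technical result.

\begin{theorem}\label{thm:program}
For aperiodic $S$, there is a lookup program with $\bigO(\ell\, b\,(k+b))$ tracks and width $m^{\bigO(1)}$ whose last track gives, at every position, the value of the suffix that starts there.
\end{theorem}

\begin{remark}\label{rmk:parsing}
The parsing combines ideas from two areas. Nodes of unbounded degree inside one $\mathcal J$-class come from Simon's factorization forests~\cite{Simon}. Boja\'nczyk, Daviaud and Krishna~\cite{BDK} showed that for aperiodic semigroups such factorizations can be defined in first-order logic, with a height that depends only on the semigroup. Jecker~\cite{Jecker} identified $\ell$ as the parameter that governs the occurrence of idempotent factors, and Gimbert, Mascle and Totzke~\cite{GMT} used factorizations of small height to obtain small witnesses. The colouring step is the deterministic coin tossing of Cole and Vishkin~\cite{CV}. Alternating it with the merging of equal blocks is known from algorithms on strings~\cite{MSU}; see also~\cite{Jez}. Lookup programs are close to the B-RASP programs of~\cite{YCA}. What we add is a parsing that has polynomial height, reads in one direction only, and never counts modulo a number.
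\end{remark}

\section{Connection to LTL and Counter-Free Automata}\label{sec:applications}

A lookup is an until formula under a next operator. So Theorem~\ref{thm:program} translates directly into LTL, track by track.

\begin{theorem}\label{thm:ltl}
Let $\A$ be an NBW with $n$ states such that $\lang{\A}$ is star-free. Then $\lang{\A}$ is defined by an LTL formula of depth $\bigO(n^6)$ and size $|\Sigma|\cdot2^{\bigO(n^8)}$, which has $\bigO(|\Sigma|)+2^{\bigO(n^2)}$ distinct subformulas.
\end{theorem}

In the mirror image of the program, a lookup reads the most recent selected position. This needs one register that is either kept or overwritten. On an infinite word there is a last level of the parsing with infinitely many cuts. Its blocks eventually form a constant or a smooth sequence, so each late block, together with the prefix before it, determines whether the word is accepted. A parity condition picks out this level.

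\begin{theorem}\label{thm:dpw}
Let $\A$ be an NBW with $n$ states such that $\lang{\A}$ is star-free. Then $\lang{\A}$ is accepted by a counter-free DPW with $2^{\bigO(n^6)}$ states and $\bigO(n^4)$ priorities. The DPW is the reachable part of a reset cascade with $\bigO(n^6)$ registers.
\end{theorem}

Both theorems use the automaton only through Lemma~\ref{lem:param}, so they extend to other inputs.

\begin{corollary}\label{cor:more}
\begin{enumerate}
\item A deterministic Muller automaton with $n$ states and a star-free language has an equivalent LTL formula of depth $n^{\bigO(1)}$ and size $|\Sigma|\cdot2^{n^{\bigO(1)}}$, and an equivalent counter-free DPW with $2^{n^{\bigO(1)}}$ states.
\item The bounds of Theorem~\ref{thm:ltl} hold for an NFW with $n$ states and a star-free language of nonempty words.
\item For every counter-free DFW with $n\ge2$ states there is a reset cascade with $\bigO(n^3\log^2n)$ registers and $2^{\bigO(n^3\log^2n)}$ reachable states whose state after any word determines the state of the DFW.
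\item Every formula of size $s$ of LTL with past operators is equivalent, at position $0$ of infinite words, to a future-only formula of size $2^{2^{\bigO(s)}}$.
\end{enumerate}
\end{corollary}

An exponential is needed for determinizing NBWs in any case: Michel's languages~\cite{Michel}, which are star-free, require $2^{\Omega(n\log n)}$ states. The next result shows that counter-freeness costs an exponential on its own, and that polynomial depth cannot be lowered to sublinear depth.

\begin{theorem}\label{thm:lower}
Let $n\ge2$.
\begin{enumerate}
\item There is a star-free language with a deterministic B\"uchi automaton of $n+1$ states for which every counter-free DPW has at least $\binom{n}{\lfloor n/2\rfloor}^{1/2}$ states.
\item There is a star-free language with a deterministic B\"uchi automaton of $n+2$ states for which every LTL formula has depth at least $n-1$.
\end{enumerate}
\end{theorem}

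\begin{remark}\label{rmk:related}
We compare these bounds with earlier ones. The proofs by Wilke~\cite{Wilke} and by Diekert and Gastin~\cite{DG} that aperiodicity implies definability in LTL proceed by induction on the size of the automaton or monoid and of the alphabet. Another route goes through the Krohn--Rhodes theorem~\cite{KR}, using the correspondence between reset cascades and temporal operators~\cite{CPP,MalerPnueli}, which we also use. Boker, Lehtinen and Sickert~\cite{BLS} start from a cascade with up to $2^n$ levels for a counter-free deterministic automaton, and then convert it to future operators. Item~1 of Corollary~\ref{cor:more} covers their setting and saves two exponentials, both in depth and in size. One saving comes from the short cascade (Item~3), the other from parsing directly towards the future. Their translation also preserves the class of the language in the temporal hierarchy, which we do not claim for ours. For Item~4, an exponential lower bound is known~\cite{LMS}.
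\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that an NBW with a star-free language can be made deterministic and counter-free, and can be written in LTL, with a single exponential. What governs both constructions is the depth of the congruence, which is polynomial, and only the logarithm of its index.

Two gaps remain. First, the cost of counter-free determinization lies between $2^{\Omega(n\log n)}$ and $2^{\bigO(n^6)}$. We have not reached the bound that~\cite{LTTVZ} attains without counter-freeness, and we do not know whether that is possible. Second, we prove no superpolynomial lower bound on the size of the formula.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs in Section~\ref{sec:aperiodic}}

\begin{proof}[of Lemma~\ref{lem:param}]
We use two published results on the monoid $\mathbb B_N$ of Boolean $N\times N$ matrices.
\begin{itemize}
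\item For every $M\in\mathbb B_N$ there is a $p\ge1$ with $M^i=M^{i+p}$, where $i=(N-1)^2+1$~\cite{Schwarz}.
\item Every chain of regular $\mathcal J$-classes of $\mathbb B_N$ has at most $(N^2+N+2)/2$ members~\cite{Jecker}.
\end{itemize}
Let $S$ be a quotient of $W\subseteq\mathbb B_N$. Then $|S|\le2^{N^2}$, so $b\in\bigO(N^2)$. Every $s\in S$ satisfies $s^i=s^{i+jp}$ for some $p\ge 1$ and all $j$. Its powers are eventually constant, so $s^i=s^{i+1}$. Hence $k\le(N-1)^2+1$.

Let $J_1>\dots>J_\ell$ be regular $\mathcal J$-classes of $S$. We choose idempotents $e_j\in J_j$ with $e_{j+1}=e_je_{j+1}e_j$. Take $e_1$ arbitrarily. Given $e_j$, take an idempotent $f\in J_{j+1}$, write $f=xe_jy$ with $x,y\in S^1$, and put $e_{j+1}=e_jyfxe_j$. Then
\[
e_{j+1}^2=e_jyf(xe_jy)fxe_j=e_{j+1}\qquad\text{and}\qquad xe_{j+1}y=f^3=f,
\]
so $e_{j+1}$ is an idempotent of $J_{j+1}$ with the required property.

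We lift this chain to $W$. Let $E_1$ be the idempotent power of a preimage of $e_1$. Let $E_{j+1}$ be the idempotent power of $E_jGE_j$, where $G$ is a preimage of $e_{j+1}$. Then $E_j$ maps to $e_j$, so these matrices are distinct, and $E_{j+1}=E_jE_{j+1}=E_{j+1}E_j$. If $E_{j+1}\gJ E_j$ held in $\mathbb B_N$, then (G1) and (G2) would make them equal. So they give a chain of $\ell$ regular $\mathcal J$-classes of $\mathbb B_N$, and $\ell\in\bigO(N^2)$.

For an NBW, let the matrix of a letter $a$ on $Q\times\{0,1\}$ relate $(p,i)$ to $(q,j)$ iff $q\in\delta(p,a)$, and $j=1$ exactly when $i=1$ or $\{p,q\}\cap F\neq\emptyset$. Words with the same matrix are related by the classical congruence, and hence by the syntactic congruence. For an NFW, use the transition matrices. For a deterministic Muller automaton, take the block-diagonal sum of the matrices defined for NBWs, with one block for each choice $F=\{r\}$, $r\in Q$. The matrix of a word then determines, from every state, the state reached and the set of states visited. So equality of matrices saturates the language. In each case $S$ is aperiodic by Theorem~\ref{thm:known}.

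Finally, let $S$ be an aperiodic semigroup of maps on $n$ states. Then $|S|\le n^n$ and $k\le n$. In the chain $e_1,\dots,e_\ell$ above, the images are nested. They are distinct, since $e_{j+1}=e_je_{j+1}e_j$ and equal images would force $e_{j+1}=e_j$. So $\ell\le n$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:smooth}]
For Item~1, suppose that $z=x_1\cdots x_i$ satisfies $z\gR x_1$ and $z\gL x_i$, as it does for $i=1$. Then $zx_{i+1}\gL x_ix_{i+1}\gL x_{i+1}$, where the second relation is by (G1). So $zx_{i+1}\gJ z$, and (G1) gives $zx_{i+1}\gR z\gR x_1$. Uniqueness is (G2).

For Item~2, choose $i_1<i_2<\cdots$ such that the pair $(x_{i_j},x_{i_j+1})$ is the same for all $j$. By Item~1, the products $x_{i_j+1}\cdots x_{i_{j+1}}$ are all the same element $g$. Moreover, $z=x_1\cdots x_{i_1}$ satisfies $z\gR x_1$, $z\gL g$ and $zg=z$. Write $g=yz$ with $y\in S^1$, and put $e=zy$. Then $e^2=zgy=e$ and $ez=z$, so $e$ is an idempotent with $e\gR x_1$. The infinite product is $z(yz)^\omega=e^\omega$.

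If $f$ is any other idempotent with $f\gR x_1$, then $ef=f$ and $fe=e$. Hence $e^\omega=(fe)^\omega=f(ef)^\omega=f^\omega$. So the product depends only on $x_1$.
\qed
\end{proof}

\subsection{Proofs in Section~\ref{sec:parsing}}

\begin{proof}[of Lemma~\ref{lem:colour}]
Let $t<t^+$ be consecutive cuts left by the equality step. Before that step, let $x_1,\dots,x_p$ be the values of the blocks from the one at $t$ to the one at $t^+$, inclusive. All these blocks are closed. The first cut was kept and those strictly between were dropped, so $x_1\ne x_2=\dots=x_p$. Thus $\lambda(t)\ne\lambda(t^+)$.

Consecutive colours differ as well. Indeed, if $\kappa(t)$ and $\kappa(t^+)$ name the same bit $i$, then their second components are the $i$-th bits of $\lambda(t)$ and $\lambda(t^+)$, which differ.

Keeping $t$ requires $\kappa(t^+)>\kappa(t^{++})$, while keeping $t^+$ requires the opposite. So they are not both kept.

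Finally, $4b$ consecutive closed blocks have $4b$ colours, with neighbours distinct. A sequence of this kind without an interior local maximum first decreases strictly and then increases strictly. Over $2b$ colours it has at most $4b-1$ terms. So there is an interior local maximum, and the cut before it is kept.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:cost}]
Write $f^+$ for the lookup of $f$ with selector $c$. We extend the product by $\tau\cdot x=\tau$ for $\tau\in T$ and any $x$, and by $s\cdot\bot=\bot$ for $s\in S$. The block at a cut $t$ is closed iff $v(t)\in S$.

The indicator $c'$ of $C'$ needs $\bigO(1)$ tracks. It is a function of $c,v,v^+$ in a smooth or equality step. In a colouring step it is a function of $c,\kappa,\kappa^+,(\kappa^+)^+$, where $\kappa$ is a function of $\lambda$ and $\lambda^+$, and $\lambda$ is an existing track.

Let $v'$ be the function of Definition~\ref{def:cuts} for $C'$. For $t\in C$, put $r(t)=1$ if $t\in C'$, and $r(t)=v'(t)$ otherwise. Then
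\[
v'(t)=v(t)\cdot r^+(t)
\]
at every position $t$. So it suffices to compute a track that agrees with $r$ on $C$.

For $t\in C$, let $\Delta(t)\in\mathbb N\cup\{\infty\}$ be the number of blocks that one passes from $t$ before arriving at a cut of $C'$ or at the open block. Let $x_1,x_2,\dots$ be the values of the blocks passed. If $\Delta(t)=0$, then $r(t)$ is $1$ or $v(t)$, according to $c'(t)$.

A smooth or equality step always keeps the cut of the last closed block, if there is one. In these steps, therefore, $0<\Delta(t)<\infty$ means that one arrives at a cut of $C'$, and $r(t)=x_1\cdots x_{\Delta(t)}$. One lookup with selector $c'$ tells this case from $\Delta(t)=\infty$, which occurs only on infinite words.

\emph{Smooth step.} Let $\Delta(t)>0$. The blocks passed form a smooth sequence. By Lemma~\ref{lem:smooth}, $r(t)$ is $x_1\diamond x_{\Delta(t)}$ if $\Delta(t)$ is finite, and $\Omega(x_1)$ otherwise. Here $x_1=v(t)$, and $x_{\Delta(t)}$ is the value of $v$ at the first cut $t'\ge t$ with $(c')^+(t')=1$. This takes $\bigO(1)$ tracks.

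\emph{The other two steps.} We iterate from an initial guess $g(t)$, given below. Put $r_0(t)=r(t)$ if $\Delta(t)=0$, and $r_0(t)=g(t)$ otherwise. Then put
\begin{equation}\label{eq:iter}
r_{i+1}(t)=\begin{cases}1&\text{if }t\in C',\\ v(t)\cdot r_i^+(t)&\text{otherwise.}\end{cases}
\end{equation}
Each iteration takes $\bigO(1)$ tracks, of which one is a lookup. By induction on $i$, for $t\in C$ we have $r_i(t)=r(t)$ if $i\ge\Delta(t)$. For $i<\Delta(t)$ we have $r_i(t)=x_1\cdots x_i\cdot g(t')$, where $t'$ is the cut reached after $i$ blocks.

In a colouring step, let $g=\bot$. Lemma~\ref{lem:colour} gives $\Delta(t)\le4b$, so $r_{4b}=r$ on $C$.

In an equality step, all blocks passed have the same value $s=v(t)$. Let $g(t)=s^k$ if $\Delta(t)$ is finite, and $g(t)=s^\omega$ otherwise. For $i<\Delta(t)$ we get $r_i(t)=s^i\cdot g(t)=g(t)$. If $\Delta(t)>k$, then $g(t)=r(t)$. Hence $r_k=r$ on $C$.

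All tracks take values in $S^1\cup T\cup\{\bot\}$, in the set of colours, or in tuples of constant length over these sets and bits.
\qed
\end{proof}

For later use, note that in both iterations
\begin{equation}\label{eq:two}
r_i(t)=g(t)\ \text{ for } i<\Delta(t),\qquad r_i(t)=r(t)\ \text{ for } i\ge\Delta(t)\qquad(t\in C).
\end{equation}

\begin{proof}[of Lemma~\ref{lem:progress}]
Call the blocks before the phase \emph{old}, and the blocks just after its smooth step \emph{groups}. By Lemma~\ref{lem:colour}, every closed block after a round consists of at least two closed blocks from before that round. So $z=y_1\cdots y_p$, where the $y_i$ are the values of $p\ge2^{b+1}>2m+1$ consecutive closed groups.

Two of the $m+1$ products $y_1\cdots y_i$ with $i=1,3,\dots,2m+1$ are equal. So there are $i$ and $i'\ge i+2$ such that $u=y_1\cdots y_i$ and $y=y_{i+1}\cdots y_{i'}$ satisfy $u=uy$. The element $e=y^k$ is idempotent, and $u=ue$. Hence $z\leJ u\leJ e$.

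Let $x$ be the value of the first old block of group $i+1$, and $x'$ the value of the next old block. Both blocks lie within groups $i+1$ and $i+2$, so both are closed and $e\leJ xx'$. The smooth step kept the cut at the start of group $i+1$, so $(x,x')$ is not smooth.

If both $x$ and $x'$ were $\mathcal J$-equivalent to $e$, then $e\leJ xx'\leJ x$ would make $xx'$ equivalent to both, and the pair would be smooth. So one of them lies strictly above $e$. By assumption, a chain of $j$ regular classes lies above or contains that element. Adding the class of $e$ gives a chain of $j+1$ regular classes, so $d(z)\ge j+1$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:program}]
Let $C_0$ be the set of all positions. Then $v(t)$ is the value of the letter $w[t]$, taken in $T$ if $t$ is the last position of a finite word. One lookup detects that case, so $\bigO(1)$ tracks describe $C_0$.

Apply $\ell+1$ phases, that is, $H=(\ell+1)(2b+3)$ steps. They give sets $C_0\supseteq C_1\supseteq\dots\supseteq C_H$. By Lemma~\ref{lem:cost}, a program with $\bigO(\ell\,b\,(k+b))$ tracks describes all of them.

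By Lemma~\ref{lem:progress}, a closed block of $C_H$ would have a value $z$ with $d(z)\ge\ell+1$, which is impossible. So $|C_H|\le1$. With the tracks for $C_H$, the value of the suffix at $t$ is therefore $v(t)\cdot v^+(t)$.
\qed
\end{proof}

\subsection{Proofs in Section~\ref{sec:applications}}

\begin{proof}[of Theorem~\ref{thm:ltl}]
Consider a program with $D$ tracks and width $M\ge2$. For each track $f$ and value $x$, we define a formula $[f=x]$ that holds exactly at the positions where $f$ has value $x$. For the first track it is a disjunction of letters. For a combination it is the disjunction of $[g=y]\wedge[g'=y']$ over the pairs with $\gamma(y,y')=x$. For a lookup, put $\sigma=[g'=1]$ and take
\[
\X\bigl(\neg\sigma\U(\sigma\wedge[g=x])\bigr),
\]
adding the disjunct $\neg\X(\mathit{true}\U\sigma)$ if $x=\bot$.

Each track adds at most $2$ to the depth, multiplies the size by $\bigO(M^2)$, and adds $\bigO(M^2)$ distinct subformulas. So the formulas have depth at most $2D$, size $|\Sigma|\cdot M^{\bigO(D)}$, and $\bigO(|\Sigma|+DM^2)$ distinct subformulas in total.

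Apply this to the program of Theorem~\ref{thm:program} for the syntactic semigroup of $\lang{\A}$, with last track $f$. The language is defined by the disjunction of $[f=\tau]$ over the classes $\tau\in T$ contained in it. By Lemma~\ref{lem:param}, $D\in\bigO(n^6)$ and $M\in2^{\bigO(n^2)}$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:dpw}]
\emph{The mirrored program.} Let $S$ be the syntactic semigroup of $L=\lang{\A}$. The semigroup with the reversed product is aperiodic and has the same parameters. Take its program for finite words from Theorem~\ref{thm:program}, and apply it to the reversal of the input. Every lookup now reads the greatest selected position before $t$.

The value of a track at $t$ then depends only on $w[0]\cdots w[t]$. So all tracks are defined on an infinite word $w$, and the results of Sect.~\ref{sec:parsing} apply, in mirror image, to each of its prefixes. A cut now marks the last position of a block, and only the first block is open. The last track $P$ gives the value of $w[0]\cdots w[t]$. We have sets of cuts $C_0\supseteq\dots\supseteq C_H$, where $C_0=\mathbb N$ and $|C_H|\le1$. For each $h$, add the lookup $P_h$ of $P$ with the indicator of $C_h$ as selector. If a closed block of $C_h$ ends at $t$, then $P_h(t)$ is the value of the prefix before that block.

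\emph{The cascade.} Give each lookup $f$, say of $g$ with selector $g'$, a register, initially $\bot$. At position $t$, overwrite the register with $g(t)$ if $g'(t)=1$, and keep it otherwise. Just before position $t$ the register holds $f(t)$. So every track at $t$ is a function of the letter and the registers. The tracks $g$ and $g'$ depend only on the letter and on earlier registers. This is a reset cascade with $\bigO(\ell\,b\,(k+b))$ registers.

Every reset cascade is counter-free. Fix a word $u$ and a state. We claim that the first $i$ registers have the same contents after $u^j$ for all $j\ge i$. If this holds for $i-1$, then every copy of $u$ from the $i$-th on applies the same map to register $i$. That map is the identity or a constant, which proves the claim for $i$. So the states reached on the powers of $u$ are eventually constant, and $\delta(q,u^j)=q$ implies $\delta(q,u)=q$.

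\emph{The priorities.} For a position $t$, let $h$ be greatest with $t\in C_h$. Call $t$ \emph{good} if $h<H$, the block of $C_h$ ending at $t$ is closed, with value $x$, and one of the following holds:
\begin{itemize}
\item the step from $C_h$ to $C_{h+1}$ is an equality step and $P_h(t)\,x^\omega\subseteq L$;
\item that step is a smooth step, $\Omega(x)$ is defined, and $P_h(t)\,\Omega(x)\subseteq L$.
\end{itemize}
The transition at $t$ gets priority $2(H-h)$ if $t$ is good, and $2(H-h)+1$ otherwise. This is a function of the tracks at $t$, and so of the state and the letter.

For a given $w$, let $h$ be greatest such that $C_h$ is infinite. Then $h<H$. By Lemma~\ref{lem:colour}, the step from $C_h$ to $C_{h+1}$ is not a colouring step. It drops all but finitely many cuts, so the values of the blocks of $C_h$ eventually form a constant sequence, for an equality step, or a smooth sequence, for a smooth step.

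Consider a sufficiently late block, with value $x$ and last position $t$. The suffix of $w$ that starts with this block has value $x^\omega$ in the first case, and $\Omega(x)$ in the second, by Lemma~\ref{lem:smooth}. So $t$ is good iff $w\in L$. These positions occur infinitely often, and all other late positions have priority at least $2(H-h)+2$. Hence the DPW accepts $w$ iff $w\in L$.

\emph{The number of states.} Apart from the lookups $r_i^+$ in~\eqref{eq:iter}, there are $\bigO(H)$ registers, each with $m^{\bigO(1)}$ values. Within one step, the registers for the lookups $r_i^+$ all have the same selector. So they are all $\bot$, or they hold the values $r_i(t)$ for one and the same cut $t$. By~\eqref{eq:two}, these values are determined by $g(t)$, $r(t)$ and $\min(\Delta(t),k+4b)$. Since $k,b\le m$, this leaves $m^{\bigO(1)}$ possibilities per step.

The cascade therefore has $m^{\bigO(H)}=2^{\bigO(\ell b^2)}$ reachable states and $\bigO(H)=\bigO(\ell b)$ priorities. Lemma~\ref{lem:param} gives the stated bounds.
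\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:more}]
For Items~1 and~2, repeat the proofs of Theorems~\ref{thm:ltl} and~\ref{thm:dpw} with the corresponding case of Lemma~\ref{lem:param}. Item~2 uses the program for finite words.

For Item~3, let $S$ be the transition semigroup of the DFW. The program for finite words uses only that $S$ is an aperiodic image of $\Sigma^+$. Build the cascade as in the proof of Theorem~\ref{thm:dpw}, and add a register that is overwritten with $P$ at every position. Its content determines the state of the DFW. By Lemma~\ref{lem:param}, both $\ell\,b\,(k+b)$ and $\ell b^2$ are in $\bigO(n^3\log^2n)$.

For Item~4, a formula of size $s$ with past operators has an NBW with $2^{\bigO(s)}$ states~\cite{LPZ}, over at most $2^s$ relevant letters. Its language is first-order definable, hence star-free. Apply Theorem~\ref{thm:ltl}.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
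For Item~1, let $|\Sigma|=n$, and let $L$ consist of the words in which every letter occurs infinitely often. It is definable in LTL. A deterministic B\"uchi automaton with $n+1$ states accepts it by waiting for the letters in turn.

Consider a counter-free DPW for $L$. For each $X\subseteq\Sigma$ with $|X|=\lfloor n/2\rfloor$, let $x_X$ list the letters of $X$ and let $y_X$ list the others. By counter-freeness, the run on $(x_Xy_X)^\omega$ reaches a state $p_X$ on which $x_Xy_X$ loops. Let $q_X=\delta(p_X,x_X)$. The least priority on this loop is even.

Suppose that $(p_X,q_X)=(p_Y,q_Y)$ for some $X\ne Y$. Then $x_Xy_Y$ and $x_Yy_X$ also loop on this reachable state. Neither of $X,Y$ contains the other, so each of these two words misses a letter, and each of the two new loops has an odd least priority. But together they use the same transitions as the two original loops, a contradiction. So the pairs $(p_X,q_X)$ are distinct, and the bound follows.

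For Item~2, take $a^n\{a,a'\}^\omega$, which has a deterministic B\"uchi automaton with $n+2$ states. Put $w_i=a^i(a')^\omega$. We claim that a formula of depth $j$ has the same truth value on all $w_i$ with $i>j$. This is clear for letters and is preserved by Boolean connectives and by $\X$. For $\psi\U\chi$, suppose that $\psi$ and $\chi$ are constant on the $w_i$ with $i>j$. On these words, $\psi\U\chi$ is true if $\chi$ is true and false if both are false. In the remaining case it has the same value as on $w_j$. This proves the claim. A formula for the language separates $w_{n-1}$ from $w_n$, so its depth is at least $n-1$.
\qed
\end{proof}

\end{document}
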